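\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\m}[1]{\mathbf{#1}}

\begin{document}
\title{A short proof of the clustering aspect of nonnegative matrix factorization, in corrected form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mirzal and Furukawa stated that the standard nonnegative matrix factorization (NMF) produces approximately orthogonal clustering indicator matrices. We show that this is false for general data. We then give a short proof of a corrected statement, which bounds the departure from orthogonality and the clustering error of both factors by an explicit measure of how well the data are clustered. The constants do not depend on the dimensions or the number of clusters, and the only outside result used in the proof is the Eckart--Young theorem.
\end{abstract}

\section{Introduction}
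Given a feature-by-item matrix $\m A\in\mathbb R_+^{M\times N}$ and an integer $2\le K\le\min(M,N)$, the standard NMF is the problem
\begin{equation}\label{nmf}
\min_{\m B\in\mathbb R_+^{M\times K},\ \m C\in\mathbb R_+^{K\times N}}\ \tfrac12\|\m A-\m B\m C\|_F^2 .
\end{equation}
Although it asks for neither orthogonality nor sparsity, it clusters well in experiments \cite{Xu,Kim}. The main theorem of Mirzal and Furukawa \cite[Theorem 4]{MF} was offered as an explanation. It asserts that solving eq.~\ref{nmf} makes $\m B$ an indicator of feature clusters and $\m C$ an indicator of item clusters, with the columns of $\m B$ and the rows of $\m C$ approximately orthogonal.

That statement puts no hypothesis on $\m A$ and does not define ``approximately''. Read literally, it cannot be proved: Theorem~\ref{false} gives data for which every minimizer has almost \emph{parallel} columns in $\m B$ and almost \emph{parallel} rows in $\m C$. However, the argument in \cite{MF} relies on the proof of Theorem 2 of that paper, which assumes in passing that the affinity graph is clustered.

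We make such a proviso precise through a number $\eta$, defined from the data and a reference clustering. Theorem~\ref{main} then gives both conclusions, for both factors and every minimizer, with error $O(\eta)$. Its proof rests on one observation: if $K$ nonnegative rank-one terms must cover $K$ clusters and put little weight between clusters, then each cluster takes one term for itself. Theorem~\ref{converse} shows that cluster structure is also necessary.

\section{Clustering aspect of NMF}
The product $\m B\m C$ is unchanged when a column of $\m B$ and the matching row of $\m C$ are rescaled inversely, so orthogonality must be measured by angles. We write
\begin{equation}\label{normal}
\m B\m C=\sum_{j=1}^K d_j\m x_j\m y_j^T=\m X\m D\m Y^T,\qquad d_j\ge0,
\end{equation}
where $\m x_j$ and $\m y_j$ are the $j$-th columns of $\m B$ and $\m C^T$ scaled to unit length. A zero column is replaced by any nonnegative unit vector, and then $d_j=0$. Inequalities between matrices are entrywise, and $\|\cdot\|$ is the Euclidean norm.

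\subsection{Arbitrary data}
\begin{theorem}\label{false}
For $K\ge2$ and $r\ge1$, let $\m G$ consist of $\m I_K$ followed by $r$ rows of ones, and let $\m A=\m G\m G^T$. Every minimizer of eq.~\ref{nmf} satisfies
\[
\m x_i^T\m x_j=\m y_i^T\m y_j=\frac{r}{r+1}\qquad\text{for all } i\ne j .
\]
\end{theorem}
\begin{IEEEproof}
The minimum is zero, so $\m B\m C=\m A$. Let $\m B_1$ be the first $K$ rows of $\m B$ and $\m C_1$ the first $K$ columns of $\m C$. Then $\m B_1\m C_1=\m I$. A nonnegative square matrix with a nonnegative inverse is a permutation matrix times a positive diagonal matrix (see \cite{DeMarr}), so $\m B_1$ and $\m C_1$ have this form. The first $K$ columns and rows of $\m A$ give $\m B\m C_1=\m G$ and $\m B_1\m C=\m G^T$. Hence $\m B$ and $\m C^T$ equal $\m G$ up to the order and scale of their columns. Two distinct columns of $\m G$ have inner product $r$, and each has squared length $r+1$.
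\end{IEEEproof}

Thus no bound below $1$ on the cosines holds for all data. The example also locates a faulty step in \cite{MF}, the substitution $\m B=\m A\m C^T$. Here it would force $\m G^T\m G=\m B_1\m B_1^T$, a diagonal matrix, so it fails at every minimizer.

\subsection{Clustered data}
An \emph{indicator matrix} is a nonnegative matrix with $K$ orthonormal columns. These columns have disjoint supports, which are the clusters. Fix indicator matrices $\m U\in\mathbb R_+^{M\times K}$ and $\m V\in\mathbb R_+^{N\times K}$, and put
\[
s_k=\m u_k^T\m A\m v_k,\quad s=\min_k s_k,\quad \m S=\mathrm{diag}(s_1,\dots,s_K).
\]
So $s_k$ is the association between the $k$-th feature cluster and the $k$-th item cluster. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\m A$, padded with zeros, and let $\m A_K$ be its singular value decomposition truncated to $K$ terms. The Eckart--Young theorem \cite{EY} says that $\m A_K$ minimizes $\|\m A-\m Q\|_F$ over matrices $\m Q$ of rank at most $K$. Therefore
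\begin{align*}
\Delta&=\|\m A-\m U\m S\m V^T\|_F^2-\|\m A-\m A_K\|_F^2\\
&=\sum_{k=1}^K(\sigma_k^2-s_k^2)
\end{align*}
is nonnegative. It is the amount by which the clustering falls short of its spectral relaxation. Define
\begin{equation}\label{eta}
\eta=\frac1s\sqrt{\frac{\Delta}{1-\rho}},\qquad \rho=\frac{\sigma_{K+1}}{\sigma_K},
\end{equation}
with $\eta=\infty$ if $s=0$ or $\sigma_K=\sigma_{K+1}$.

For example, let $\m A$ be block diagonal with $K$ blocks, and let the first singular value of each block exceed the second singular value of every block. By Perron--Frobenius, the leading singular vectors of the blocks can be taken nonnegative. They form $\m U$ and $\m V$ with $\eta=0$, whatever the ranks of the blocks. By continuity, $\eta$ is small for all nearby data.

\begin{theorem}\label{main}
Let $\m A\ge\m 0$, let $\m U,\m V$ be any indicator matrices, and let $(\m B,\m C)$ minimize eq.~\ref{nmf}.
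\begin{enumerate}
\item[(a)] For all $i\ne j$, we have $\m x_i^T\m x_j\le6\eta$ and $\m y_i^T\m y_j\le6\eta$.
\item[(b)] If $\eta<1/4$, then every $d_j$ is positive and, after reordering the terms of eq.~\ref{normal},
\[
\|\m X-\m U\|_F\le4\eta,\qquad \|\m Y-\m V\|_F\le4\eta .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (a) is trivial when $\eta\ge1/4$, so assume $\eta<1/4$. Put $\m P=\m B\m C$ and $\m P_0=\m U\m S\m V^T$.

\emph{Step 1: $\m P$ is close to $\m P_0$.}
Let $\m R=\m A-\m A_K$, let $\m Q$ have rank at most $K$, and put $\m E=\m A_K-\m Q$. If $\rho>0$, then $\m A_K$ is also a truncated singular value decomposition of $\m A_K+\m R/\rho$. Eckart--Young gives $\|\m E+\m R/\rho\|_F\ge\|\m R/\rho\|_F$, that is, $2\,\mathrm{tr}(\m E^T\m R)\ge-\rho\|\m E\|_F^2$. This last inequality also holds if $\rho=0$, since then $\m R=\m 0$. Hence
\[
\|\m A-\m Q\|_F^2-\|\m R\|_F^2\ge(1-\rho)\|\m A_K-\m Q\|_F^2 .
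\]
The left side equals $\Delta$ for $\m Q=\m P_0$. It is at most $\Delta$ for $\m Q=\m P$, because $(\m U\m S,\m V^T)$ is feasible in eq.~\ref{nmf}. Both matrices are thus within $s\eta$ of $\m A_K$, and $\|\m P-\m P_0\|_F\le2s\eta$.

Let $e_k=\|\m P\m v_k/s_k-\m u_k\|$. As $\m P_0\m v_k=s_k\m u_k$, we get $\sum_ke_k^2\le4\eta^2<1/4$. In particular $p_k=\m u_k^T\m P\m v_k>0$. Set
\[
\m w_k=\m P\m v_k/p_k,\qquad t_k=\|\m w_k-\m u_k\| ,
\]
so that $\m u_k^T\m w_k=1$ and $\|\m w_k\|^2=1+t_k^2$. The squared distance from $\m u_k$ to the line spanned by $\m w_k$ is $t_k^2/(1+t_k^2)$, and it is at most $e_k^2$. So $t_k^2\le\frac43e_k^2$, and
\begin{equation}\label{T}
T:=\sum_kt_k^2\le\tfrac{16}{3}\eta^2 .
\end{equation}

\emph{Step 2: each cluster is dominated by one term.}
Define the nonnegative numbers
\[
\alpha_{kj}=\m u_k^T\m x_j,\quad z_{jk}=d_j\,\m y_j^T\m v_k/p_k,\quad q_{kj}=\alpha_{kj}z_{jk}.
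\]
Then $\m w_k=\sum_jz_{jk}\m x_j$ and $\sum_jq_{kj}=1$, so $q_{kj}$ is the share of cluster $k$ supplied by term $j$. Let $m_k=\max_jq_{kj}$, attained at $j=\pi(k)$. By nonnegativity,
\[
\sum_jq_{kj}q_{lj}=\sum_j(\alpha_{kj}z_{jl})(\alpha_{lj}z_{jk})\le(\m u_k^T\m w_l)(\m u_l^T\m w_k).
\]
Summed over ordered pairs $k\ne l$, the right side is at most $\sum_{k\ne l}(\m u_l^T\m w_k)^2$, which is at most $T$ by Bessel's inequality for the vectors $\m w_k-\m u_k$. The $K$ column sums of $(q_{kj})$ add up to $K$, so Cauchy--Schwarz gives
\begin{equation}\label{key}
K\le\sum_j\Big(\sum_kq_{kj}\Big)^2\le\sum_{k,j}q_{kj}^2+T\le\sum_km_k+T .
\end{equation}

\emph{Step 3: that term points along the indicator.}
Let $j=\pi(k)$. From $\m 0\le z_{jk}\m x_j\le\m w_k$ we have $z_{jk}\le\sqrt{1+t_k^2}$. Since $m_k\le1$,
\[
\m u_k^T\m x_{\pi(k)}\ge\frac{m_k}{\sqrt{1+t_k^2}}\ge m_k-\frac{t_k^2}{2}.
\]
With eq.~\ref{T} and eq.~\ref{key}, this yields
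\[
\sum_k\|\m x_{\pi(k)}-\m u_k\|^2\le2\sum_k(1-m_k)+T\le3T\le16\eta^2 .
\]
The last quantity is less than $1$, whereas $\|\m x-\m u_k\|^2+\|\m x-\m u_l\|^2\ge1$ for any $\m x$ and $k\ne l$. So $\pi$ is a permutation, and $d_{\pi(k)}>0$ because $m_k>0$. Transposing the problem leaves $\eta$ and $q_{kj}=d_j(\m u_k^T\m x_j)(\m y_j^T\m v_k)/p_k$ unchanged. Hence the same bound holds for $\m Y$ with the same $\pi$, which proves (b).

After reordering, for $i\ne j$,
\[
\m x_i^T\m x_j=(\m x_i-\m u_i)^T\m x_j+\m u_i^T(\m x_j-\m u_j)\le4\sqrt2\,\eta\le6\eta ,
\]
and likewise for $\m Y$. This proves (a).
\end{IEEEproof}

\emph{Cluster assignments.} In the setting of (b), assign each feature to a largest entry in its row of $\m X$. Give a feature $i$ of cluster $k$ the weight $U_{ik}^2$, so that every cluster has weight $1$. If $i$ is misassigned, then $X_{il}\ge X_{ik}$ for some $l\ne k$. Row $i$ then contributes at least $(U_{ik}-X_{ik})^2+X_{ik}^2\ge U_{ik}^2/2$ to $\|\m X-\m U\|_F^2$. The misassigned features therefore have total weight at most $32\eta^2$, and the same holds for items.

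\emph{Sharpness.} The linear dependence on $\eta$ cannot be improved. For $K=2$, $\m A=\left[\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right]$ and $\m U=\m V=\m I$, we have $\eta=t$. The minimizer $(\m A,\m I)$ has $\m x_1^T\m x_2=t/\sqrt{1+t^2}$.

\emph{Other solutions.} Minimality was used only through $\|\m A-\m B\m C\|_F\le\|\m A-\m P_0\|_F$. The theorem thus covers all iterates of a descent method started at $(\m U\m S,\m V^T)$. It also covers minimizers under either extra constraint $\m C\m C^T=\m I$ or $\m B^T\m B=\m I$, the settings of Theorems 2 and 3 of \cite{MF}, since $(\m U\m S,\m V^T)$ or $(\m U,\m S\m V^T)$ is then feasible.

\subsection{Necessity of cluster structure}
The next result is not needed for Theorem~\ref{main}. It shows that the factors can be near indicator matrices only if $\m A$ maps each item indicator near a multiple of its feature indicator, and $\m A^T$ does the reverse.

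\begin{theorem}\label{converse}
Suppose that a minimizer of eq.~\ref{nmf} satisfies $\|\m X-\m U\|_F\le\delta$ and $\|\m Y-\m V\|_F\le\delta$, where $\m U,\m V$ are indicator matrices and $\delta\le1$. Then
\[
\|\m A\m V-\m U\m S\|_F\le8\delta\sigma_1,\quad\|\m A^T\m U-\m V\m S\|_F\le8\delta\sigma_1 .
\]
\end{theorem}
\begin{IEEEproof}
The pair $(\m X\m D,\m Y^T)$ is also a minimizer. Optimality in its first factor gives $\m A\m Y\le\m X\m D\m Y^T\m Y$, with equality on the support of $\m X\m D$. Since $\m Y^T\m Y\ge\m I$ and $\m A\m Y\ge\m 0$,
\[
\m 0\le\m A\m Y-\m X\m D\le\m X\m D(\m Y^T\m Y-\m I).
\]
In particular $d_k\le\|\m A\m y_k\|\le\sigma_1$. The spectral norm of $\m X$ is at most $2$, and $\|\m Y^T\m Y-\m I\|_F\le3\delta$. Hence $\|\m A\m Y-\m X\m D\|_F\le6\delta\sigma_1$ and $\|\m A\m V-\m U\m D\|_F\le8\delta\sigma_1$. Replacing $\m D$ by $\m S$ cannot increase this norm, because $s_k\m u_k$ is the projection of $\m A\m v_k$ onto $\m u_k$. Transposition gives the second bound.
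\end{IEEEproof}

This is only a partial converse. It makes $(\m u_k,\m v_k,s_k)$ approximate singular triples, while a small $\eta$ also requires them to be the $K$ leading ones, separated from the rest by a gap.

\section{Unipartite and directed graph cases}
For an undirected graph with weight matrix $\m W$, take $\m A=\m W$ and let $\m U=\m V$ hold the normalized characteristic vectors of a partition into $K$ parts. Then $s_k$ is the ratio association of the $k$-th part. If $\eta<1/4$, Theorem~\ref{main} places both $\m X$ and $\m Y$ within $4\eta$ of $\m U$. For a directed graph the same applies to $\m A=\m W+\m W^T$. The matrix in Theorem~\ref{false} is symmetric, so a hypothesis is needed in these cases too.

\section{Related works}
The statement studied here is due to Mirzal and Furukawa \cite{MF}. Mirzal \cite{Mirzal} later reworked the argument with the Lagrange multipliers retained, again under an informal assumption that the graphs are clustered. Both arguments replace one objective by several competing ones and do not yield a bound. Near-orthogonality for the symmetric factorization $\m A\approx\m H\m H^T$ was argued earlier by Ding et al.~\cite{Ding}. Theorem~\ref{false} applies to that problem as well, since its minimum is zero for $\m A=\m G\m G^T$.

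The closest rigorous results that we know are the following. Paul and Chen \cite{Paul} prove that symmetric NMF recovers the components of a block-diagonal normalized Laplacian, and that an orthogonally constrained tri-factorization is consistent under block models. Laurberg et al.~\cite{Laurberg} prove that a unique exact NMF is stable under small noise, which gives a qualitative form of Theorem~\ref{main} for data near $\m U\m S\m V^T$. Barbarino et al.~\cite{BGS} obtain explicit noise bounds for minimum-volume NMF under a much more general condition on the factors, with constants depending on $K$. Theorem~\ref{main} concerns eq.~\ref{nmf} itself and allows the residual $\m A-\m A_K$ to be large.

Several ingredients are borrowed. The counterexample uses the familiar uniqueness mechanism of separable factorizations \cite{Donoho,Laurberg}. The inequality in Step 1 is an elementary stability form of Eckart--Young, for which we claim no novelty. Steps 2 and 3 are a quantitative version of the classical fact on nonnegative inverses \cite{DeMarr}. The largest-entry rule is that of \cite{Xu}, and counting misassignments through a Frobenius bound is standard in spectral clustering \cite{Lei}.

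\section{Conclusion}
The standard NMF does not produce approximately orthogonal factors for all data, so the main theorem of \cite{MF} needs a hypothesis. When the data have $K$ dominant clusters in the sense that $\eta$ is small, all of its conclusions hold with error $O(\eta)$. The proof compares the minimizer with one feasible point and then applies the counting inequality in eq.~\ref{key}. It needs no Lagrange multipliers and no limiting argument.

\end{document}
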